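# Three Labels Make the Pure Price of Anarchy of Bottleneck Routing Independent of Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bottleneck routing game, unit-size packets choose paths selfishly and the outcome is judged by the largest edge congestion $C$. Exponential utility costs make the price of anarchy logarithmic in the number of edges. We remove the dependence on network size by letting each player write one of three labels on every edge of its path. For each $L$ we give an anonymous cost rule that depends only on $L$ and on the labels found along the player's own path. Every game whose paths have at most $L$ edges then has a pure Nash equilibrium, and every pure equilibrium satisfies $C=O(C^*+\log L)$, where $C^*$ is the optimal congestion.

For anonymous local rules that always have pure equilibria, the additive $\log L$ cannot be improved and the price of anarchy is $\Omega(\log L/\log\log L)$, however many labels are allowed. Improving moves can cycle under our rule, and we prove that this is unavoidable. If an anonymous local rule has finitely many labels and its improving moves always converge, its price of anarchy grows with the network even for $L=1$.

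## I. Introduction

When every packet in a network picks its own route, the designer influences the outcome only through the costs that the packets perceive. We ask how well such costs can control $C$, the number of paths on the busiest edge. This quantity governs delivery time, since paths of congestion $C$ and length at most $D$ can be scheduled in $O(C+D)$ steps [1]. We measure the loss from selfishness by the *price of anarchy* ($PoA$) [2], the worst ratio between $C$ in a pure Nash equilibrium and the optimum $C^*$.

Let $C_e$ be the congestion of edge $e$, and let $L$ bound the length of the available paths. If each player minimizes the largest $C_e$ on its path, then $PoA=O(L+\log|V|)$, and the term $L$ is necessary [3]. Kannan and Busch [4] proposed the cost $\sum_{e\in p}2^{C_e}$ and obtained $PoA=O(\log L\cdot\log|E|)$. They later obtained $O(\log|E|)$ with exponential costs [5].

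All these bounds grow with the network, and a standard example explains why [6], [7]. Put $K$ players on one edge. Give each of them a private alternative edge that carries $K-1$ other players, and continue in this way down to empty edges. A player who switches meets the same congestion as before, so this is an equilibrium under any common cost function of the congestion. It has $C=K$, $C^*=1$ and $O(K!)$ edges. Hence $PoA=\Omega(\log|E|/\log\log|E|)$ already for $L=1$.

A central planner does not face this obstacle. Rounding a fractional routing with the Lovász Local Lemma gives congestion $O(C^*+\log L)$ in networks of any size [8], [9]. We show that a game with local costs can give the same guarantee in all of its pure equilibria.

### A. Contributions

We let a player attach a *label* to each edge that it uses. Costs remain local and anonymous: a player's cost is determined by its own labels and by how many other users of each of its edges chose each label. The cost rule knows nothing about the graph, the strategy sets, the number of players or $C^*$. We prove three results.

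1. **Three labels suffice** (Theorems III.4 and IV.1). For every $L$ there is a rule with three labels under which every game with paths of at most $L$ edges has a pure equilibrium, and every pure equilibrium satisfies
$$C=O(C^*+\log L).$$
Thus $PoA=O(1+\log L)$, and $PoA=O(1)$ when $C^*\ge\log L$. By [1], the equilibrium paths can be scheduled in $O(C^*+L)$ steps. For explicitly listed strategy sets, an equilibrium can be found in expected polynomial time.

2. **The term $\log L$ is necessary** (Theorem IV.2). Take any anonymous local rule, with any label set, that always has a pure equilibrium. Its worst-case price of anarchy is $\Omega(\log L/\log\log L)$. If it guarantees $C\le aC^*+b$ for a constant $a$, then $b=\Omega(\log L)$.

3. **Guaranteed convergence must be given up** (Theorem IV.3). Take an anonymous local rule with a fixed finite number $\sigma$ of labels under which improving moves always converge. Its worst-case price of anarchy is $\Omega((\log|E|/\log\log|E|)^{1/\sigma})$, even for $L=1$.

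Our rule keeps the exponential price of [4], but counts only the users who chose label 3. In equilibrium these counts lie in widely separated bands. The players who pay for edges in the highest band can then be held in place only by one another. In the terminology of [4] they are *self-sufficient*, which forces $C^*$ to be large.

Most of the work goes into showing that an equilibrium exists. The prices that support an optimal fractional routing need not fall into bands. Lemma III.3 finds a set of players who hold one another in place with prices in a range that depends only on $L$, and whose removal leaves an instance of low congestion.

The rule is designed for this purpose and is not a sum of edge costs. Its constants are large, and we make no claim about mixed equilibria.

### B. Related Work

Bottleneck routing games in general networks were studied by Busch and Magdon-Ismail [3] and by Banner and Orda [10]. The closest work to ours is [4], [5], together with the study of polynomial costs in [11]. In these games a strategy is just a path, and the bounds depend on the network size.

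The same dependence appears in coordination mechanisms for the makespan on $m$ unrelated machines. Azar, Jain and Mirrokni [12] obtained $O(\log m)$, and Caragiannis [13] obtained $O(\log m/\log\log m)$. Abed and Huang [14] proved a matching lower bound for symmetric mechanisms that satisfy independence of irrelevant alternatives. For linear latencies, Li, Skopalik and Uetz [15] enlarge the strategies by letting users pay for priority.

Several of our tools have earlier sources. Using extra messages to eliminate unwanted equilibria is the method of implementation theory [16]. Charging a player a price set by the other players' messages goes back to Hurwicz [17]. Awerbuch, Azar and Plotkin [18] keep exponential prices bounded by rejecting expensive requests. Lemma III.2 is a two-sided form of the rounding in [8], [9], proved with the methods of [19], [20].

The proof of Theorem IV.2 uses a folklore tree example from discrepancy theory. It also uses the facts that anonymous local rules cannot distinguish an instance from its covers [21], and that fractional solutions become integral in suitable covers [22].

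### Outline of Paper

Section II fixes the model. Section III presents the cost rule and constructs an equilibrium. Section IV contains the upper bound and the two lower bounds, and Section V lists open questions.

## II. Definitions

### A. Path Routings

The graph $G=(V,E)$ may be directed or undirected and may have parallel edges. Paths do not repeat edges. A *routing* assigns a path $p_i$ to each of $N$ players. The *congestion* $C_e$ is the number of these paths that contain $e$, and $C=\max_e C_e$.

A *fractional routing* gives each player nonnegative weights of total 1 on its paths. It is *partial* if the totals are only required to be at most 1. The *load* of an edge is the total weight of the paths through it.

For a vector $y\ge0$ indexed by edges, we write $y(q)=\sum_{e\in q}y_e$ and $|y|=\sum_e y_e$. Logarithms are in base 2, and $(t)_+=\max(t,0)$.

### B. Routing Games

Player $i$ has an arbitrary nonempty set $\mathcal P_i$ of paths from its source to its destination, each with at most $L$ edges. The least congestion of a routing with all $p_i\in\mathcal P_i$ is $C^*$.

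Fix a set $\Sigma$ of labels. A *strategy* of player $i$ is a path in $\mathcal P_i$ together with a label for each of its edges. The *view* of the player lists, for each edge of its path in order, its own label and the multiset of labels of the other users.

**Definition II.1 (Local rule).** A *local rule* is a function from views to real numbers. The cost $pc_i$ of player $i$ is the value of this function on its view.

All players in all games are charged by the same function, so local rules are anonymous. With one label, a view is just a list of congestions. This case includes the maximum, polynomial and exponential costs of [3], [4], [11].

A *greedy move* is a change of one player's strategy that strictly lowers that player's cost. It may change the path, the labels, or both. A *Nash-routing* is a strategy profile with no greedy move. The price of anarchy of a game is the largest value of $C/C^*$ over its Nash-routings.

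## III. Labeled Exponential Games and their Stability

### A. The Cost Rule

Let $\Sigma=\{1,2,3\}$. Informally, a user with label 3 pays the price of the edge, a user with label 2 pays up to a cap, and a user with label 1 is exempt. Let $n_e$ be the number of users of $e$ with label 3. Let $n_e^{-i}$ be the same count without player $i$.

For $j\ge0$ set
$$\gamma_j=2^j\cdot1000\lceil\log 2L\rceil,\qquad \theta_j=8L\cdot2^{\gamma_j}.$$
These values satisfy
$$1024L^2\le 2^{\gamma_j/4}.\tag{1}$$

An edge is *light* if all its labels are 1 and $C_e\le500\gamma_0$. In particular, unused edges are light. An edge has *level $j$* if the sum of its labels is divisible by 4 and
$$\gamma_j\le n_e\le\tfrac32\gamma_j,\qquad C_e\le500\gamma_j .$$
An edge is *regular* if it is light or has a level.

The *defect* $d_e$ is the least number of users of $e$ who must change their labels to make $e$ regular. It is always finite. If $C_e\le500\gamma_0$, all users can take label 1. Otherwise, choose $j$ with $2\gamma_j\le C_e<4\gamma_j$ and use only labels 2 and 3. One of the counts $n_e\in\{\gamma_j,\dots,\gamma_j+3\}$ then makes the sum divisible by 4.

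For player $i$ put
$$D_i=\sum_{e\in p_i}d_e,\qquad W_i=\sum_{e\in p_i}2^{n_e^{-i}} .$$
Let $X_i$ be the set of edges where its label is 2 or 3, and let $Y_i\subseteq X_i$ be the set where its label is 3. Its cost is defined in three cases.

- If $D_i>0$, then $pc_i=(40-1/D_i)\,W_i$.
- If $D_i=0$ and $X_i=\emptyset$, then $pc_i=0$.
- If $D_i=0$ and $X_i\ne\emptyset$, then every edge of $X_i$ has a level. With $j$ the highest of these levels,
$$pc_i=\min\Big(\theta_j,\sum_{e\in X_i}2^{n_e}\Big)+\sum_{e\in Y_i}\Big(2^{n_e}-\frac{\theta_j}{L}\Big)_+ .\tag{2}$$

This is a local rule whose only parameter is $L$. We call the resulting games *labeled exponential games*.

**Lemma III.1.** *In every profile $pc_i\le40W_i$. If $D_i=0$, then*
$$\sum_{e\in Y_i}2^{n_e}\le pc_i\le4W_i .$$
*In a Nash-routing every edge is regular.*

*Proof.* The bounds are immediate in the first two cases. In (2), each of the two terms is at most $\sum_{e\in p_i}2^{n_e}\le2W_i$. The first term is at least $\sum_{e\in Y_i}\min(2^{n_e},\theta_j/L)$, because $|Y_i|\le L$. Adding the second term gives the lower bound.

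Now suppose that $d_e>0$. Some user $i$ can lower $d_e$ by one by changing its label on $e$. This lowers $D_i$ by one and leaves $W_i>0$ unchanged. If $D_i$ stays positive, the factor $40-1/D_i$ decreases. If $D_i$ becomes zero, the cost falls from $39W_i$ to at most $4W_i$. In both cases the move is greedy. ∎

### B. Rounding

We need a rounding that controls loads from below as well as from above.

**Lemma III.2.** *Suppose that each player has a probability distribution on finitely many options, each of which occupies at most $L$ edges. Let $\mu_e$ be the expected load of $e$. One can select for each player an option in its support so that the resulting loads $k_e$ satisfy*
$$|k_e-\mu_e|\le\mu_e/4+\gamma_0\quad\text{for all }e .$$
*The selection takes expected polynomial time.*

*Proof.* We first reduce each support to a list of $2L$ options, following Beck and Fiala [19]. Multiply all probabilities by $2L$ and regard them as variables. A variable is frozen once it is an integer.

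Suppose that $f>0$ variables are unfrozen. Require that each player's total stays fixed. Require also that the load stays fixed on every edge that occurs in more than $2L$ unfrozen variables. A player with an unfrozen variable has at least two, so the players impose at most $f/2$ equations. The edges impose fewer than $f/2$. We can therefore move along a nonzero solution of the homogeneous system until another variable becomes an integer.

Repeat until all variables are frozen. Each ends at the floor or ceiling of its initial value, so each scaled load changes by at most $2L$. Every player now has a list of $2L$ options from its support, counted with multiplicity. Let the players choose from their lists uniformly and independently. The expected loads $\mu'_e$ satisfy $|\mu'_e-\mu_e|\le1$.

For each edge $e$, split the players who may use $e$ into groups. Each group contributes between $\gamma_0$ and $\gamma_0+1$ to $\mu'_e$, except for at most one group that contributes less. Call a group *bad* if the number of its members who use $e$ differs from its mean by more than $\gamma_0/4$. By Bernstein's inequality, this has probability at most $\rho=2\exp(-\gamma_0/70)$.

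A group has at most $4L\gamma_0$ members, and a player belongs to at most $2L^2$ groups. So a group shares players with at most $d=8\gamma_0L^3$ groups, including itself. Our choice of $\gamma_0$ gives $3\rho d\le1$. Under this condition the algorithmic Local Lemma [20] finds, in expected polynomial time, a selection with no bad group.

Edge $e$ has at most $\mu'_e/\gamma_0+1$ groups. Hence
$$|k_e-\mu_e|\le(\mu'_e+\gamma_0)/4+1\le\mu_e/4+\gamma_0 .\qquad∎$$

### C. Self-Sufficient Sets

In the next lemma each player has a nonempty family of edge sets of size at most $L$. We still call these sets paths, and they may be empty. For prices $y\ge0$, let $z_i(y)$ be the least value of $y(q)$ over the paths $q$ of player $i$.

**Lemma III.3.** *For every set $S$ of players and every integer $g>0$, there are a subset $R\subseteq S$ and prices $0\le y_e\le8L$ with the following properties.*

*(a) Every $i\in R$ has $z_i(y)\ge1$.*

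*(b) There is a partial fractional routing of $R$ in which player $i$ uses only paths $q$ with $y(q)=z_i(y)\le8L$. Its load is at most $g$ on every edge, and is exactly $g$ wherever $y_e>0$.*

*(c) The players of $S\setminus R$ have a fractional routing with all loads at most $32g$.*

*All of these can be found in time polynomial in $L$ and the input size.*

*Proof.* For $R\subseteq S$ define
$$\Psi(R)=\max_{y\ge0}\Big(\sum_{i\in R}\min\{z_i(y),8L\}-g|y|\Big)-2|R| .$$
The maximum is the value of the linear program that maximizes $\sum_{i\in R} t_i-g|y|$ subject to $y\ge0$, $t_i\le8L$, and $t_i\le y(q)$ for every path $q$ of player $i$. Its dual chooses a partial fractional routing of $R$ with loads at most $g$, and minimizes $8L$ times the unrouted weight.

Complementary slackness gives (b) for every $R$ and every optimal $y$. It also gives $y_e\le8L$, since an edge with positive price lies on a path in use.

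Start with $R=\emptyset$, so that $\Psi(R)=0$. We show that whenever (a) or (c) fails for $R$ and an optimal $y$, we can change $R$ and raise $\Psi$ by at least 1. Since $\Psi\le8L|S|$, this process ends within $8L|S|$ steps.

*Suppose that (a) fails.* Remove a player with $z_i(y)<1$ and keep the same $y$. The value rises by $2-z_i(y)>1$.

*Suppose that (c) fails.* By linear programming duality there is $w\ge0$ with
$$\sum_{i\in S\setminus R}z_i(w)>32g|w| .\tag{3}$$
We cut $w$ into overlapping ranges. Put $\Lambda=2L$. For each integer $s$ define
$$B_s=\{i\in S\setminus R:\ \Lambda^s\le z_i(w)<\Lambda^{s+1}\},$$
$$w^{(s)}_e=\begin{cases}\min(w_e,\Lambda^{s+1})&\text{if }w_e\ge\Lambda^{s-1},\\ 0&\text{otherwise.}\end{cases}$$

Let $i\in B_s$ and let $q$ be one of its paths. If $q$ has an edge with $w_e\ge\Lambda^{s+1}$, then $w^{(s)}(q)>z_i(w)$. Otherwise $w^{(s)}(q)\ge w(q)-L\Lambda^{s-1}\ge z_i(w)/2$. Therefore
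$$z_i(w^{(s)})\ge z_i(w)/2\quad\text{for }i\in B_s.\tag{4}$$

Next suppose that $\Lambda^a\le w_e<\Lambda^{a+1}$. Then $w^{(s)}_e$ is zero for $s>a+1$, equals $w_e$ for $s\in\{a,a+1\}$, and equals $\Lambda^{s+1}$ for $s<a$. Summing over $s$ and $e$ gives $\sum_s|w^{(s)}|\le4|w|$. By (3), some $s$ satisfies
$$\sum_{i\in B_s}z_i(w)>8g|w^{(s)}| .$$

For this $s$ put $y'=8w^{(s)}/\Lambda^s$ and $Z=\sum_{i\in B_s}z_i(w)/\Lambda^s$. Then $Z>g|y'|$ and $Z\ge|B_s|\ge1$. For $i\in B_s$ we have $4z_i(w)/\Lambda^s<8L$, so (4) yields
$$\min\{z_i(y'),8L\}\ge4z_i(w)/\Lambda^s .$$
Each $z_i$ is nondecreasing in the prices. Using the prices $y+y'$ for $R\cup B_s$, we obtain
$$\Psi(R\cup B_s)\ge\Psi(R)+4Z-g|y'|-2|B_s|\ge\Psi(R)+1 .$$

Each step solves at most two linear programs and examines at most $|S|$ nonempty sets $B_s$. This gives the time bound. ∎

### D. Existence of Nash-Routings

**Theorem III.4.** *Every labeled exponential game whose paths have at most $L$ edges has a Nash-routing. If the strategy sets are listed explicitly, one can be found in expected time polynomial in $L$ and the input size.*

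*Proof.* We choose the paths, then choose the labels, and then check that no player can improve.

**Paths.** We run stages $j=j_0,j_0-1,\dots,0$, where $j_0$ is the least index with $\gamma_{j_0}\ge N$. A player is either *committed* to its final path or *active*. An active player has a provisional *home* path $h_i\in\mathcal P_i$. An edge is either *open* or *closed*. Initially all players are active with arbitrary homes, and all edges are open.

We maintain the following invariant, which holds initially.

> At the start of stage $j$, every open edge has fewer than $4\gamma_j$ committed users and lies on the homes of at most $322\gamma_j$ active players.

Call $q\in\mathcal P_i$ *allowed* in stage $j$ if, at the start of the stage, every closed edge of $q$ lies on $h_i$. The home itself is allowed. Apply Lemma III.3 with $g=4\gamma_j$ to the active players and the open parts of their allowed paths. This gives a set $R$ and prices $y^j$, which we extend by zero to the closed edges. Then do the following.

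1. Round the routing in (b) by Lemma III.2, placing unrouted weight on a dummy option with no edges. A player who receives a path is committed to it and is called a *payer*. The other members of $R$ are committed to their homes. All members of $R$ have *class $j$*.
2. Round the routing in (c). The selected paths are the new homes of the players who remain active.
3. Close every open edge that now has at least $2\gamma_j$ committed users.

After stage 0, the players who are still active use their homes and have no class.

Consider an edge that is open at the start of stage $j$. By Lemma III.2 it receives at most $6\gamma_j$ payers and at most $161\gamma_j$ new homes. Together with step 3, this restores the invariant. If $y^j_e>0$, the edge receives at least $3\gamma_j-\gamma_0\ge2\gamma_j$ payers, and so it is closed in stage $j$.

Let $e$ be closed in stage $j$. From then on, a player can select $e$ only if $e$ lies on its current home. Every final user of $e$ that is still active after stage $j$ therefore had $e$ on the home it received in that stage. We count the users committed earlier, the payers, the other users of class $j$, and the later users:
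$$C_e\le(4+6+322+161)\gamma_j\le500\gamma_j .$$
An edge that is never closed has $C_e\le(2+161)\gamma_0$.

**Labels.** On an edge that is never closed, all labels are 1. Such an edge is light.

Let $e$ be closed in stage $j$. Its users of class at least $j$ get label 2 or 3, and its other users get label 1. Let $t_e$ be the least integer with $t_e\ge\gamma_j$ and $2^{t_e}\ge\theta_jy^j_e$. Choose $n_e\in\{t_e,\dots,t_e+3\}$ so that the sum of the labels is divisible by 4. Then
$$\theta_jy^j_e\le2^{n_e}\le\max\big(\theta_j/L,\ 16\theta_jy^j_e\big).\tag{5}$$
The right side is at most $1024L^2\,2^{\gamma_j}$, so $n_e\le\frac32\gamma_j$ by (1).

If $y^j_e>0$, give label 3 to $n_e$ payers of class $j$ on $e$. Otherwise give it to any $n_e$ users of class at least $j$. In both cases there are at least $2\gamma_j$ candidates. The edge now has level $j$, so all edges are regular.

**Current costs.** A player with no class has cost 0 and cannot improve. Let player $i$ have class $j$. Write $y=y^j$, and let $z\ge1$ be the least $y$-price of its paths allowed in stage $j$. Its path $p_i$ is one of these. If $i$ is a payer, then $y(p_i)=z\le8L$.

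The set $X_i$ consists of the edges of $p_i$ of level at most $j$. It contains every edge of $p_i$ with $y_e>0$. Such edges exist and have level $j$, so (2) applies with this $j$. By (5),
$$\sum_{e\in X_i}2^{n_e}\ge\theta_j\,y(p_i)\ge\theta_j ,$$
and the first term of (2) equals $\theta_j$.

An edge of lower level has $2^{n_e}\le\theta_j/L$, and so does an edge of level $j$ with $y_e=0$. Thus only edges with $y_e>0$ contribute to the second term of (2). That term is zero unless $i$ is a payer, in which case it is at most $16\theta_jz$ by (5). In either case,
$$pc_i\le17\,\theta_j\min(z,8L).\tag{6}$$

**Deviations.** Suppose that $i$ switches to a path $q$, possibly $p_i$ itself, with arbitrary labels. Below, $n_e$ denotes the count before the switch.

*Case 1: some edge of $q$ is not regular after the switch.* The new cost is at least
$$39\sum_{e\in q}2^{n_e^{-i}}\ge19\sum_{e\in q}2^{n_e}.$$
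If $q$ was allowed in stage $j$, the last sum is at least $\theta_jy(q)\ge\theta_jz$ by (5). If it was not, then $q$ contains an edge of level above $j$, and the sum is at least $2^{2\gamma_j}\ge8L\theta_j$ by (1). By (6), the player does not gain.

*Case 2: every edge of $q$ is regular after the switch.* Joining a closed edge, or changing a label on one, makes its label sum nonzero modulo 4 and cannot make it light. So every closed edge of $q$ lies on $p_i$ and keeps its label. The other edges of $q$ have at most one label 3, so they must be light.

It follows that $q$ was allowed in stage $j$, and hence $y(q)\ge z\ge1$. As before, (2) applies with the same $j$, and its first term equals $\theta_j$. If $i$ is not a payer, this term was its entire old cost. If $i$ is a payer, then $y(q)\ge y(p_i)$, while every edge of $q$ with positive price lies on $p_i$. So $q$ contains all edges of $p_i$ with positive price, and the second term is also unchanged. Again the player does not gain.

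The profile is therefore a Nash-routing. There are $O(1+\log N)$ stages, so the time bound follows from Lemmas III.2 and III.3. ∎

## IV. Price of Anarchy

### A. The Upper Bound

**Theorem IV.1.** *In a labeled exponential game whose paths have at most $L$ edges, every Nash-routing satisfies*
$$C\le500\max(\gamma_0,\ 80C^*).$$
*Hence $C=O(C^*+\log L)$ and $PoA=O(1+(\log L)/C^*)$.*

*Proof.* All edges are regular by Lemma III.1. If all are light, then $C\le500\gamma_0$. Otherwise let $j$ be the highest level present, so that $C\le500\gamma_j$. It remains to show that $\gamma_j\le80C^*$.

Let $H$ be the set of edges of level $j$. Every edge outside $H$ has $n_e\le\frac34\gamma_j$. Let $P$ be the set of players with label 3 on some edge of $H$. By Lemma III.1, each $i\in P$ has $pc_i\ge2^{\gamma_j}$.

Let $p_i^*$ be the path of player $i$ in an optimal routing. Switching to it does not help, so for $i\in P$ Lemma III.1 gives
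$$pc_i\le40\sum_{e\in p_i^*\cap H}2^{n_e}+40L\,2^{3\gamma_j/4}.$$
By (1), the last term is at most $2^{\gamma_j}/2\le pc_i/2$. Hence $pc_i\le80\sum_{e\in p_i^*\cap H}2^{n_e}$.

We sum over $P$ and use the lower bound of Lemma III.1:
$$\gamma_j\sum_{e\in H}2^{n_e}\le\sum_{e\in H}n_e2^{n_e}\le\sum_{i\in P}pc_i\le80\,C^*\sum_{e\in H}2^{n_e}.$$
Thus $\gamma_j\le80C^*$. ∎

### B. The Dependence on Path Length

For the first lower bound we build two games that look the same to every player. All routings of the first are congested, while the second has a good routing.

**Theorem IV.2.** *Suppose that a local rule, with any label set, has a Nash-routing in every game whose paths have at most $L$ edges. Let $r\ge2$ and $k\ge1$ be integers with $2r^{k-1}+1\le L$. Then some such game has $C^*\le\lceil k/r\rceil$ and a Nash-routing with $C\ge k$.*

*Consequently, the worst-case price of anarchy is $\Omega(\log L/\log\log L)$. For fixed $a\ge1$, a guarantee $C\le aC^*+b$ requires $b=\Omega(\log L)$.*

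*Proof.* We describe each path by a list of *main edges*. The main edges are pairwise vertex-disjoint, and each player has its own source and destination. We turn a list into a path by inserting connecting edges that belong to no other path. A list of $t$ main edges gives a path of length $2t+1$, and the connecting edges have congestion at most 1.

The first game has one main edge for each string $\ell\in\mathbb Z_r^k$. It has one player for each string $v$ over $\mathbb Z_r$ of length $|v|<k$, including the empty string. For $c\in\mathbb Z_r$, path $c$ of player $v$ lists the strings $\ell$ with prefix $vc$, in lexicographic order.

Take any routing of this game. Start from the empty string and repeatedly append the choice of the current player. This ends at a main edge used by $k$ players. In particular, the game has a Nash-routing with $C\ge k$.

The second game has main edges $(\ell,s)$ and players $(v,t)$, where $s,t\in\mathbb Z_r$. Path $c$ of player $(v,t)$ lists the edges
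$$(\ell,\ t-c+|v|),\qquad \ell\text{ has prefix }vc,$$
in the same order. Let each $(v,t)$ copy the choice and the labels of $v$ in the Nash-routing of the first game.

Fix $(\ell,s)$ and a proper prefix $v$ of $\ell$. Exactly one copy of $v$ has a path through $(\ell,s)$, and it uses this edge exactly when $v$ uses $\ell$. So $(v,t)$ has the same view as $v$, both in the copied profile and after corresponding unilateral deviations. The copied profile is therefore a Nash-routing with $C\ge k$.

Now let each $(v,t)$ choose $c=t$ instead. Edge $(\ell,s)$ is then used only by prefixes $v$ of $\ell$ with $|v|\equiv s\pmod r$, with one copy of each. Hence $C^*\le\lceil k/r\rceil$.

Taking $r=k$ as large as possible gives $C^*=1$ and $k=\Omega(\log L/\log\log L)$. Taking $r=\lceil2a\rceil$ and $k$ as large as possible gives $b\ge k/2-a=\Omega(\log L)$. ∎

### C. The Cost of Convergence

In the exponential games of [4], every sequence of greedy moves is finite. With finitely many labels, this property rules out a bound that is independent of network size. It suffices to consider two nodes joined by parallel edges, where each player may use some subset of the edges.

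**Theorem IV.3.** *Suppose that a local rule has $\sigma<\infty$ labels and admits no infinite sequence of greedy moves in any game on parallel edges. Then for every integer $K\ge2$ there is a game on at most $K^{(K+1)^\sigma+1}$ parallel edges that has $C^*=1$ and a Nash-routing with $C=K$. For fixed $\sigma$, the worst-case price of anarchy is thus*
$$\Omega\big((\log|E|/\log\log|E|)^{1/\sigma}\big).$$

*Proof.* A *state* of an edge is a multiset of at most $K$ labels. There are at most $M=(K+1)^\sigma$ states. A state is *calm* if no user gains by changing its label. Let $u(S)$ be the largest cost of a user in state $S$, with $u(\emptyset)=-\infty$. Let $v(S)$ be the least cost at which a new player can join.

Define $\mathcal F_0=\{\emptyset\}$ and
$$\mathcal F_{t+1}=\mathcal F_t\cup\Big\{S\text{ calm}:\ u(S)\le\max_{S'\in\mathcal F_t}v(S')\Big\}.$$
This sequence is constant from $\mathcal F=\mathcal F_M$ on. Put $v^*=\max_{S\in\mathcal F}v(S)$.

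We claim that $\mathcal F$ contains a state of size $K$. Suppose that it does not, and give every state $S$ a successor as follows.

- If $S$ is not calm, one user changes its label and gains.
- If $S\in\mathcal F$, a new user joins at cost at most $v^*$. The size stays at most $K$.
- If $S$ is calm and $S\notin\mathcal F$, then $u(S)>v^*$. A user of cost $u(S)$ leaves.

The successor map has a cycle $S_1,\dots,S_h$, which contains equally many arrivals and departures. Take $h$ parallel edges in these states, and let every player use any edge. Perform each label change of the cycle on its own edge. Pair the departures with the arrivals, and let each departing player make the paired arrival. Such a player goes from a cost above $v^*$ to a cost of at most $v^*$.

All these moves are greedy, and they advance every edge by one position along the cycle. They can therefore be repeated forever. This contradiction proves the claim.

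Now take an edge in a state of size $K$ from $\mathcal F_M$, and build a game recursively. For an edge in a nonempty state of $\mathcal F_t$, give each user one alternative. This is a fresh edge, with fresh users, in a state of $\mathcal F_{t-1}$ that maximizes $v$. The recursion ends at empty edges and creates at most $1+K+\dots+K^M\le K^{M+1}$ edges.

All states are calm, and no player's alternative is cheaper than its current edge. So the profile is a Nash-routing with $C=K$. Sending every player to its alternative gives congestion 1. ∎

For $\sigma=1$ the hypothesis always holds, by Rosenthal's potential [23]. The theorem then recovers the bound of [6], [7], so some use of labels is necessary. Theorems IV.1 and IV.3 together also show that greedy moves can cycle in labeled exponential games.

## V. Conclusions

With three labels per edge, a local anonymous rule has a pure equilibrium in every game with paths of at most $L$ edges, and all its pure equilibria have congestion $O(C^*+\log L)$. No local rule that always has pure equilibria improves the order of the additive term. With finitely many labels, such a guarantee is incompatible with convergence of all greedy sequences.

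Several questions remain. When $C^*=1$, the best price of anarchy lies between $\Omega(\log L/\log\log L)$ and $O(\log L)$. We do not know whether two labels suffice, or whether the same guarantee is possible with constantly many labels and costs that are sums over edges. Finally, Theorem IV.3 leaves room for a rule under which some sequence of greedy moves reaches an equilibrium from every starting profile. Randomly chosen greedy moves would then converge with probability one.
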